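# A short convergence proof for a hybrid iterative scheme for non-linear mappings, and the exact condition on its weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Agarwal introduced a relaxed hybrid scheme for finding a common zero of countably many maximal monotone operators which is also a fixed point of countably many weakly relatively non-expansive mappings. A short, self-contained proof of its strong convergence is given. The proof evaluates one identity for the Lyapunov functional at two points, and it needs neither Mosco convergence nor gauge inequalities for convex combinations. The original theorem is false as printed, because nothing prevents the weight $a_{n,i}$ of the $i$th resolvent from tending to zero. We prove it under the condition that $\limsup_n a_{n,i}>0$ for every $i$, and we show that it fails for every array of weights violating this condition. The other hypotheses are retained, except that the uniformly convex Banach space need only be smooth rather than uniformly smooth.

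**Keywords:** Shrinking projection method; Lyapunov functional; Metric projection; Maximal monotone operator; Weakly relatively non-expansive mapping

## 1 Introduction

In what follows, $X$ is a real, uniformly convex and smooth Banach space, $X^*$ is its dual, and $N=\{1,2,\dots\}$. The normalized duality mapping $J:X\to X^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and the Lyapunov functional is

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad x,y\in X.$$

The metric projection onto a non-empty closed convex set $K$ is written $P_K$. We use the following terminology, as in [1].

(1) An operator $A:X\to2^{X^*}$ is *monotone* if $\langle x-y,f-g\rangle\ge0$ whenever $f\in Ax$ and $g\in Ay$. It is *maximal monotone* if, in addition, $J+rA$ has range $X^*$ for every $r>0$. We put $A^{-1}0=\{x:0\in Ax\}$.

(2) A point $p$ is a *strong asymptotic fixed point* of $B:X\to X$ if some sequence satisfies $x_n\to p$ and $x_n-Bx_n\to0$ in norm.

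(3) The mapping $B$ is *weakly relatively non-expansive* if its fixed point set $\mathrm{Fix}(B)$ is non-empty, every strong asymptotic fixed point belongs to $\mathrm{Fix}(B)$, and $\phi(q,Bx)\le\phi(q,x)$ for all $q\in\mathrm{Fix}(B)$ and $x\in X$.

For a non-expansive mapping $T$ on a Hilbert space $H$ with $\mathrm{Fix}(T)\neq\emptyset$, Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method

$$\begin{cases}x_1\in H,\qquad C_1=H,\\ y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\ C_{n+1}=\{v\in C_n:\|v-y_n\|\le\|v-x_n\|\},\\ x_{n+1}=P_{C_{n+1}}(x_1),\quad n\in N.\end{cases}\tag{1.1}$$

If $0\le\alpha_n\le a<1$, then $x_n\to P_{\mathrm{Fix}(T)}(x_1)$.

Kimura and Takahashi [3] treated relatively non-expansive mappings in Banach spaces. They first obtain convergence from the nesting of the sets, by Mosco convergence and Tsukada's theorem [4], and identify the limit afterwards. Kimura [5] allowed inexact projections with non-summable errors; see also Ibaraki and Saejung [6].

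Building on their earlier paper [7], Wei and Agarwal [1] proposed the following scheme for maximal monotone operators $A_i$ and weakly relatively non-expansive mappings $B_i$, $i\in N$:

$$\begin{cases}x_1\in X,\qquad U_1=V_1=X,\\ y_n=J^{-1}\big[\alpha_nJx_n+(1-\alpha_n)\sum_{i=1}^\infty a_{n,i}J(J+r_{n,i}A_i)^{-1}J(x_n+e_n)\big],\\ z_n=J^{-1}\big[\beta_nJx_n+(1-\beta_n)\sum_{i=1}^\infty b_iJB_iy_n\big],\\ U_{n+1}=\{v\in U_n:\phi(v,y_n)\le\alpha_n\phi(v,x_n)+(1-\alpha_n)\phi(v,x_n+e_n),\\ \qquad\qquad\qquad\quad\ \ \phi(v,z_n)\le\beta_n\phi(v,x_n)+(1-\beta_n)\phi(v,y_n)\},\\ V_{n+1}=\{v\in U_{n+1}:\|x_1-v\|^2\le\|P_{U_{n+1}}(x_1)-x_1\|^2+\lambda_{n+1}\},\\ x_{n+1}\in V_{n+1},\quad n\in N.\end{cases}\tag{1.2}$$

Their main result [1, Theorem 3.1] concerns uniformly convex and uniformly smooth $X$. Under conditions $(I_2)$–$(I_6)$ of Section 3, with $\sup_n\alpha_n<1$ and $\sup_n\beta_n<1$, it asserts that

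$$x_n\to P_{\bigcap_mU_m}(x_1)\in F:=\Big(\bigcap_{i=1}^\infty A_i^{-1}0\Big)\cap\Big(\bigcap_{i=1}^\infty\mathrm{Fix}(B_i)\Big).\tag{1.3}$$

The proof has seven steps and quotes eight lemmas. Among these are Tsukada's theorem, Xu's gauge inequality for uniformly convex norms [8], and its countable version due to Nilsrakoo and Saejung [9]. Recent work on related schemes, such as [10], still separates the members of an average by a gauge inequality in $X^*$. Two questions arise.

(1) *Are these tools needed?* They are not. The error in Jensen's inequality for $\phi(v,\cdot)$ under averaging in $X^*$ does not depend on $v$. Taking $v\in F$ shows that this error tends to zero. Taking $v=\lim x_n$ then controls each member of the average separately. The same argument handles the operators $A_i$ and the mappings $B_i$.

(2) *Are the printed hypotheses sufficient?* They are not, so the theorem cannot be proved exactly as printed. Step 7 of [1] passes from a relation $\sum_i a_{n,i}c_{n,i}\to0$, with $c_{n,i}\ge0$, to $c_{n,i}\to0$ for each $i$. This uses a lower bound on $a_{n,i}$ which is not assumed. The exact missing condition is

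$$\limsup_{n\to\infty}a_{n,i}>0\quad\text{for every }i\in N.\tag{W}$$

It holds, for example, when the weights do not depend on $n$. Theorem 3.1 proves (1.3) under (W). It also proves, without (W), every part of (1.3) except membership in those sets $A_i^{-1}0$ for which $a_{n,i}\to0$. Theorem 3.3 gives a counterexample to (1.3) for every array of weights violating (W).

The plan of proving convergence first and then inserting the limit into the inequalities defining $U_n$ comes from [3]. The identity we use is the bias–variance decomposition for Bregman divergences, which is well known in statistics; see Pfau [11] and the references there. The lemmas of Section 2 are all known. Our contribution is the two-point use of the identity in this proof, together with the exact condition (W).

## 2 Preliminaries

We take for granted only the following textbook facts about a uniformly convex and smooth space; see [12].

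- The mapping $J$ is a monotone, positively homogeneous bijection, and it is norm-to-weak continuous.
- The projections $P_K$ and the resolvents $(J+rA)^{-1}J$, for $A$ maximal monotone and $r>0$, are single-valued and defined on all of $X$.
- Uniform convexity has the sequential form

$$\|u_n\|\to d,\quad\|v_n\|\to d,\quad\liminf_n\|u_n+v_n\|\ge2d\quad\Longrightarrow\quad u_n-v_n\to0.\tag{2.1}$$

The definition of $\phi$ gives

$$\phi(x,y)\ge(\|x\|-\|y\|)^2\ge0.\tag{2.2}$$

Part (2) of the first lemma is a special case of a result of Kamimura and Takahashi [13].

**Lemma 2.1** *Let $p\in X$ and $\{w_n\}\subset X$.*

(1) *If $w_n\to p$, then $\phi(v,w_n)\to\phi(v,p)$ for every $v\in X$.*

(2) *If $\phi(p,w_n)\to0$, then $w_n\to p$. In particular, $\phi(p,w)=0$ only for $w=p$.*

*Proof* Part (1) follows from the norm-to-weak continuity of $J$. In part (2), inequality (2.2) gives $\|w_n\|\to\|p\|$, which suffices if $p=0$. Otherwise,

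$$2\|p+w_n\|\,\|w_n\|\ge2\langle p+w_n,Jw_n\rangle=\|p\|^2+3\|w_n\|^2-\phi(p,w_n)\to4\|p\|^2.$$

Hence $\liminf_n\|p+w_n\|\ge2\|p\|$, and (2.1) applies. □

**Lemma 2.2** (cf. [11]) *Let $\{w_i\}\subset X$ be bounded, let $c_i\ge0$ with $\sum_ic_i=1$, and put $w=J^{-1}(\sum_ic_iJw_i)$. Then there is a number $s\ge0$ such that*

$$\sum_ic_i\phi(v,w_i)=\phi(v,w)+s\quad\text{for all }v\in X.$$

*Proof* Since $Jw=\sum_ic_iJw_i$, the difference $\sum_ic_i\phi(v,w_i)-\phi(v,w)$ equals $s:=\sum_ic_i\|w_i\|^2-\|w\|^2$ for every $v$. The choice $v=w$ shows that $s\ge0$. □

The last lemma collects two standard properties of resolvents.

**Lemma 2.3** *Let $A$ be maximal monotone.*

(1) *If $q\in A^{-1}0$, $r>0$ and $w=(J+rA)^{-1}Ju$, then $\phi(q,w)\le\phi(q,u)$.*

(2) *If $\inf_nr_n>0$, $u_n\to p$ and $w_n=(J+r_nA)^{-1}Ju_n\to p$, then $p\in A^{-1}0$.*

*Proof* (1) We have $(Ju-Jw)/r\in Aw$ and $0\in Aq$, so monotonicity gives

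$$\phi(q,u)-\phi(q,w)=\phi(w,u)+2\langle w-q,Ju-Jw\rangle\ge0.$$

(2) The elements $f_n=(Ju_n-Jw_n)/r_n\in Aw_n$ are bounded and tend weakly to $0$. Let $w=(J+A)^{-1}Jp$, so that $Jp-Jw\in Aw$. Passing to the limit in $\langle w_n-w,f_n-(Jp-Jw)\rangle\ge0$ yields

$$\phi(p,w)+\phi(w,p)=2\langle p-w,Jp-Jw\rangle\le0.$$

Thus $w=p$, and $0=Jp-Jw\in Ap$. □

## 3 Main results

The standing hypotheses are those of [1], with uniform smoothness weakened to smoothness:

$(I_1)$ $X$ is a real, uniformly convex and smooth Banach space.

$(I_2)$ Each $A_i$ is maximal monotone, each $B_i:X\to X$ is weakly relatively non-expansive, and the set $F$ in (1.3) is non-empty.

$(I_3)$ The errors $e_n\in X$ satisfy $e_n\to0$.

$(I_4)$ $\inf_nr_{n,i}>0$ for each $i$, and $0<\lambda_n\to0$.

$(I_5)$ $a_{n,i},b_i\in(0,1)$, and $\sum_ia_{n,i}=\sum_ib_i=1$ for each $n$.

$(I_6)$ $\alpha_n,\beta_n\in[0,1)$.

**Theorem 3.1** *Assume $(I_1)$–$(I_6)$, $\sup_n\alpha_n<1$ and $\sup_n\beta_n<1$. Then scheme (1.2) is well defined. For any choice of the points $x_{n+1}\in V_{n+1}$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $p=P_{\bigcap_mU_m}(x_1)$, and*

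(1) *$p\in\mathrm{Fix}(B_i)$ for every $i$;*

(2) *$p\in A_i^{-1}0$ for every $i$ such that $\limsup_na_{n,i}>0$.*

*In particular, if (W) holds, then $p\in F$, and $p$ is the unique point of $F$ nearest to $x_1$.*

*Proof* Write $u_n=x_n+e_n$ and $w_{n,i}=(J+r_{n,i}A_i)^{-1}Ju_n$. There are three steps.

*Step 1. The scheme is well defined, and each $U_n$ is a closed convex set containing $F$.*

Suppose that $x_n$ and such a set $U_n$ have been constructed, as they have for $n=1$. Let $q\in F$. Lemma 2.3(1) and $(I_2)$ give

$$\phi(q,w_{n,i})\le\phi(q,u_n),\qquad\phi(q,B_iy)\le\phi(q,y)\quad(y\in X).\tag{3.1}$$

By (2.2), the families $\{w_{n,i}\}_i$ and $\{B_iy\}_i$ are bounded, so the series defining $y_n$ and $z_n$ converge. Lemma 2.2 provides $s_n,t_n\ge0$ such that, for all $v\in X$,

$$\begin{aligned}\phi(v,y_n)+s_n&=\alpha_n\phi(v,x_n)+(1-\alpha_n)\sum_ia_{n,i}\phi(v,w_{n,i}),\\ \phi(v,z_n)+t_n&=\beta_n\phi(v,x_n)+(1-\beta_n)\sum_ib_i\phi(v,B_iy_n).\end{aligned}\tag{3.2}$$

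Taking $v=q$ and using (3.1), we obtain

$$\begin{aligned}\phi(q,y_n)+s_n&\le\alpha_n\phi(q,x_n)+(1-\alpha_n)\phi(q,u_n),\\ \phi(q,z_n)+t_n&\le\beta_n\phi(q,x_n)+(1-\beta_n)\phi(q,y_n).\end{aligned}\tag{3.3}$$

Hence $F\subset U_{n+1}$. The term $\|v\|^2$ cancels from both inequalities defining $U_{n+1}$, so this set is closed and convex. Finally, $V_{n+1}$ contains $P_{U_{n+1}}(x_1)$, so $x_{n+1}$ can be chosen.

*Step 2. $x_n\to p=P_{\bigcap_mU_m}(x_1)$.*

The distances $d_n=\operatorname{dist}(x_1,U_n)$ are non-decreasing and at most $\operatorname{dist}(x_1,F)$, so they have a finite limit $d$. Since $d_n^2\le\|x_n-x_1\|^2\le d_n^2+\lambda_n$, we have $\|x_n-x_1\|\to d$.

Take any indices $m_n\ge n$. The midpoint of $x_n$ and $x_{m_n}$ lies in $U_n$, so

$$\|(x_n-x_1)+(x_{m_n}-x_1)\|\ge2d_n.$$

By (2.1), $x_n-x_{m_n}\to0$. Thus $\{x_n\}$ is a Cauchy sequence. Its limit $p$ lies in every $U_m$, and $\|p-x_1\|=d$. Every point of $\bigcap_mU_m$ is at distance at least $d$ from $x_1$, so $p=P_{\bigcap_mU_m}(x_1)$.

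*Step 3. Identification of $p$.*

Both $x_n$ and $u_n$ tend to $p$, so $\phi(p,x_n)\to0$ and $\phi(p,u_n)\to0$. Since $p\in U_{n+1}$, the two inequalities defining this set give first $\phi(p,y_n)\to0$ and then $\phi(p,z_n)\to0$. By Lemma 2.1(2), $y_n\to p$ and $z_n\to p$.

Fix $q\in F$. By Lemma 2.1(1), every value of $\phi$ in (3.3) tends to $\phi(q,p)$. Therefore $s_n\to0$ and $t_n\to0$. Now take $v=p$ in (3.2). All terms are non-negative, so for each $i$,

$$\begin{aligned}(1-\alpha_n)\,a_{n,i}\,\phi(p,w_{n,i})&\le\phi(p,y_n)+s_n\to0,\\ (1-\beta_n)\,b_i\,\phi(p,B_iy_n)&\le\phi(p,z_n)+t_n\to0.\end{aligned}\tag{3.4}$$

The second line and Lemma 2.1(2) give $B_iy_n\to p$. As $y_n\to p$ too, $p$ is a strong asymptotic fixed point of $B_i$. This proves (1).

If $\limsup_na_{n,i}>0$, pass to a subsequence on which $a_{n,i}$ is bounded away from zero. Along it, the first line of (3.4) gives $w_{n,i}\to p$, and Lemma 2.3(2) proves (2).

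Under (W) we therefore have $p\in F\subset\bigcap_mU_m$. Since $p$ is the unique point of the larger set nearest to $x_1$, it is also the unique such point of $F$. □

The next statement covers the three variants in [1, Theorems 3.2–3.4].

**Theorem 3.2** *Assume $(I_1)$–$(I_6)$, and modify (1.2) in one or both of the following ways:*

(a) *replace $\alpha_nJx_n$ and $\alpha_n\phi(v,x_n)$ by $\alpha_nJx_1$ and $\alpha_n\phi(v,x_1)$, and assume $\alpha_n\to0$;*

(b) *replace $\beta_nJx_n$ and $\beta_n\phi(v,x_n)$ by $\beta_nJx_1$ and $\beta_n\phi(v,x_1)$, and assume $\beta_n\to0$.*

*If only one modification is made, assume that the other coefficient sequence has supremum less than $1$. Then the conclusions of Theorem 3.1 hold.*

*Proof* A null sequence in $[0,1)$ has supremum less than $1$. Make the same replacements in (3.2) and (3.3). Steps 1 and 2 are unaffected. In Step 3, each replacement changes the right-hand side of an inequality by $\alpha_n[\phi(v,x_1)-\phi(v,x_n)]$ or $\beta_n[\phi(v,x_1)-\phi(v,x_n)]$, with $v=p$ or $v=q$. This change tends to zero, so all the limits are as before. □

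We now show that no weaker condition on the weights can replace (W).

**Theorem 3.3** *Let $X\ne\{0\}$ satisfy $(I_1)$, and let the scalar parameters satisfy $(I_4)$–$(I_6)$. Suppose that (W) fails, that is, $a_{n,k}\to0$ for some $k$. Then, for every $x_1\neq0$, there are $A_i$, $B_i$ and $e_n$ satisfying $(I_2)$ and $(I_3)$ such that $F=\{0\}$ and the constant sequence $x_n\equiv x_1$ is generated by (1.2). The same holds for the variants in Theorem 3.2.*

*Proof* Let $A_k=J$, let $A_i$ be the zero operator for $i\ne k$, and let every $B_i$ be the identity. Then $(I_2)$ holds with $F=\{0\}$. Put

$$\theta_n=\frac{a_{n,k}\,r_{n,k}}{1+r_{n,k}},\qquad e_n=\frac{\theta_n}{1-\theta_n}\,x_1.$$

Since $0<\theta_n<a_{n,k}\to0$, condition $(I_3)$ holds.

Suppose that $x_n=x_1\in U_n$, and use the notation of the proof of Theorem 3.1. Then $u_n=x_1/(1-\theta_n)$, $w_{n,k}=u_n/(1+r_{n,k})$, and $w_{n,i}=u_n$ for $i\ne k$. Consequently,

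$$\sum_ia_{n,i}Jw_{n,i}=(1-\theta_n)Ju_n=Jx_1,$$

and so $y_n=z_n=x_1$. Hence $\phi(x_1,y_n)=\phi(x_1,z_n)=0$, which gives $x_1\in U_{n+1}$. We may therefore take $x_{n+1}=P_{U_{n+1}}(x_1)=x_1$. Along this sequence the variants coincide with (1.2). □

**Remark 3.4** The printed theorem fails even with zero errors and exact projections. Take $X=\mathbb R$, $x_1=1$, $A_1=I$, $A_i=0$ for $i\ge2$, and $B_i=I$. Let $e_n=\alpha_n=\beta_n=0$, $r_{n,i}=1$, $\lambda_n=1/n$, $b_i=2^{-i}$, and

$$a_{n,1}=2^{-n},\qquad a_{n,i}=(1-2^{-n})2^{1-i}\quad(i\ge2).$$

All hypotheses of [1, Theorem 3.1] hold, and $F=\{0\}$. Choose $x_{n+1}=P_{U_{n+1}}(1)$. By induction,

$$y_n=z_n=(1-2^{-n-1})x_n,\qquad U_{n+1}=\big(-\infty,(1-2^{-n-2})x_n\big],\qquad x_{n+1}=(1-2^{-n-2})x_n.$$

Thus $\lim_nx_n=\prod_{n\ge1}(1-2^{-n-2})\ge1-\sum_{n\ge1}2^{-n-2}=\tfrac34$, and the limit is not in $F$.

**Remark 3.5** If $A_i\equiv A$ and $r_{n,i}\equiv r_n$, the weights $a_{n,i}$ drop out of (1.2), and one may take $a_{n,i}=2^{-i}$. Theorem 3.1 then applies with no additional condition. In particular, the single-operator schemes in [1, Corollaries 3.7 and 3.8] converge as claimed there.
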